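\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\dev}{\mathrm{dev}}

\title{A $\sqrt{2d/m}$ Barrier for Generalization Bounds on VC Classes\\
Using Alternating Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to within $6.4\%$, how small the gap between true and empirical risk can be made in a generalization bound for VC classes, when the dimension $d$ and the ratio $m/d$ of sample size to dimension are large.
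Our main result is a construction.
For each empirical risk $r\in(0,1)$, it gives a class that overfits by $(\gamma(r)-o(1))\sqrt{d/m}$, where $\gamma$ is explicit and $\gamma(1/2)=\sqrt2$.
It rests on an operation that intersects two classes of dimension $d$ and returns a class of dimension $d+o(d)$, and which can be alternated with complementation any fixed number of times.
An upper bound shows that no class overfits by more than $1.064$ times as much.
In particular, the asymptotically best constant in the $\sqrt{d/m}$ bound lies between $1.414$ and $1.498$.
The construction also limits possible improvements of the hypergeometric tail inversion bound at fixed ratios $m/d$.
\end{abstract}

\section{Introduction}

Vapnik and Chervonenkis \cite{vc71} proved that, on a class of VC dimension $d$, the true risk exceeds the empirical risk on $m$ examples by at most $O(\sqrt{(d/m)\ln(m/d)})$.
Chaining later removed the logarithm \cite{dudley78,talagrand94,haussler95}, and Li, Long and Srinivasan \cite{lls01} obtained the rate $\sqrt{r\ln(e/r)\,d/m}$ at a fixed empirical risk $r$.
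These rates are optimal, so what remains to be understood is the constant.

The bounds with the best numerical values keep the logarithm \cite{catoni04,llm21}.
Among them, the hypergeometric tail inversion (HTI) bound of Leboeuf, LeBlanc and Marchand \cite{llm21} carries out the ghost sample argument with almost no approximation.
Its authors point out that the chaining bound of Lugosi \cite{lugosi02}, whose constant exceeds $50$, is of no help at realistic sample sizes.
They close by asking whether chaining could be combined with their method for a further gain.
To know how large such a gain can be, one needs classes that overfit as much as their dimension allows.

The available examples do not settle this.
Kontorovich and Pinelis \cite{kp19} computed the exact minimax excess risk on a shattered set, about $0.17\sqrt{d/m}$, and the uniform deviation on such a set is about $0.40\sqrt{d/m}$.
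Lower bounds of order $\sqrt{r\ln(e/r)\,d/m}$ are known with unspecified constants, for sets of at most $d$ points \cite{hlz24} and for halfspaces \cite{kl26}.
The largest constant that we can extract from a familiar class is $1$, for unions of $d/2$ intervals, using the renewal structure of Brownian extrema \cite{np89}.

We construct classes that reach $\sqrt{2d/m}$, and that are nearly extremal at every empirical risk.
Two ideas are involved.
The first is that an intersection can be almost free.
Intersecting two classes usually adds their dimensions, or worse \cite{vw09}.
We show that if one class is a product of many small classes and the other is a random family of suitable size, then the dimension barely grows, while each class still contributes to overfitting.
The second idea is to complement the result and start again, which produces a new contribution at each of many scales.
The random families that we use come from the lower bound for $\varepsilon$-nets of Koml\'os, Pach and Woeginger \cite{kpw92}, and selecting a hypothesis level by level is familiar from Derrida's generalized random energy model \cite{derrida85}.
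To our knowledge, what is new is that all the levels can share the same $d$ dimensions.

To measure the quality of the construction, we also prove an upper bound.
It uses a comparison between Gaussian width and mutual information from the recent literature \cite{zadik26,subg26,immse27}, together with a classical comparison of channels \cite{km77}.
The two bounds differ by less than $6.4\%$ at every risk.
We do not close this last gap, and both bounds are asymptotic.

Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:main} contains the construction and the analysis of its tightness.
Section~\ref{sec:more} draws consequences for empirical risk minimization and for fixed ratios $m/d$, and Section~\ref{sec:num} gives numerical values.
Two auxiliary facts about Gaussian processes are proved in the appendices.

\section{Definitions and Notation}\label{sec:def}

We work with binary classification and the zero-one loss, and we identify a classifier with the set of examples that it misclassifies.
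This preserves the VC dimension, and every family of sets arises in this way by making all labels equal.
A \emph{problem} is thus a nonempty family $\Hc$ of measurable subsets of a probability space $(\X,\D)$.
We take $\Hc$ countable to avoid questions of measurability.
The true risk of $h\in\Hc$ is $R_\D(h)=\D(h)$, and its empirical risk $R_S(h)$ is the fraction of the sample $S\sim\D^m$ that lies in $h$.
We write $[n]=\{1,\dots,n\}$, $\ent$ for the binary entropy and $\kl$ for the binary relative entropy, both in nats.

\begin{definition}[Optimal bound]
Let $\epsilon^*(r,m,d,\delta)$ be the infimum of the numbers $\epsilon$ such that every problem of VC dimension at most $d$ satisfies
\[
\Pr_{S\sim\D^m}\big[\exists h\in\Hc:\ R_S(h)\le r\text{ and }R_\D(h)>\epsilon\big]\le\delta .
\]
\end{definition}

Any valid bound that depends on the class only through $d$, and is nondecreasing in the empirical risk, is at least $\epsilon^*$.
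This applies to the HTI bound combined with the Sauer--Shelah lemma, and to any refinement of it by chaining.

Let $W$ be the centered Gaussian process with $\E\,W(h)W(h')=\D(h\cap h')$.
The \emph{width} and the \emph{deviation} of a problem are
\[
\omega(\Hc)=\E\sup_{h\in\Hc}W(h),
\qquad
\dev_m(\Hc)=\sqrt m\;\E\sup_{h\in\Hc}\big(R_\D(h)-R_S(h)\big).
\]
They are interchangeable in our regime, by a routine approximation proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
There is a universal constant $C$ such that, for $m\ge d\ge1$, every problem of VC dimension at most $d$ satisfies
$|\dev_m(\Hc)-\omega(\Hc)|\le 1+C\sqrt d\,(d/m)^{1/7}$.
\end{lemma}

We also use McDiarmid's inequality: $\sup_h(R_\D(h)-R_S(h))$ departs from its mean by $u$ or more, in a given direction, with probability at most $e^{-2mu^2}$.

Our results are stated in terms of the following function.

\begin{definition}\label{def:gamma}
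For $r\in(0,1)$, let $z(r)\ge1$ and $\gamma(r)$ be defined by
\[
\frac{1+\ln z(r)}{z(r)}=4r(1-r),
\qquad
\gamma(r)=\frac{2+\ln z(r)}{\sqrt{2z(r)}} .
\]
\end{definition}

The function $(1+\ln z)/z$ decreases from $1$ to $0$ on $[1,\infty)$, so $z(r)$ is well defined and continuous, and $z(1-r)=z(r)$.
We have $\gamma(1/2)=\sqrt2$, and $\gamma(r)\sim\sqrt{2r\ln(1/r)}$ as $r\to0$.

\section{The Alternating Intersection Lower Bound}\label{sec:main}

We state the bound first.
We then describe one step of the construction, choose the parameters of successive steps, and assemble the proof.
The section ends with the upper bound.

\subsection{The Main Bound}

\begin{theorem}[Alternating intersection lower bound]\label{thm:main}
For every $r\in(0,1)$ and $\eta>0$, there is $N_0$ such that the following holds whenever $d\ge N_0$ and $m\ge N_0d$.
There are a finite class $\Hc$ of VC dimension at most $d$ and a distribution $\D$ such that
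\[
R_\D(h)=r+(\gamma(r)-\eta)\sqrt{d/m}\quad\text{for every }h\in\Hc,
\]
and yet, with probability at least $1-e^{-\eta^2d/2}$, some $h\in\Hc$ has $R_S(h)\le r$.
Consequently, for fixed $r,\delta\in(0,1)$, as $d\to\infty$ and $m/d\to\infty$,
\[
\epsilon^*(r,m,d,\delta)\ge r+(\gamma(r)-o(1))\sqrt{d/m}.
\]
\end{theorem}

No relation is required between the speeds at which $d$ and $m/d$ grow.

\subsection{An Intersection That Costs Almost No Dimension}

The next lemma is the combinatorial core of the paper.
Each of the two families in it may have VC dimension close to $Bk$.
We will apply it with $J$ much smaller than $B$.

\begin{lemma}\label{lem:free}
Let a set be partitioned into $B$ blocks.
Let $\G$ be a family that shatters no $k+1$ points of a single block.
Let $\A$ be a family such that any $Bk$ points are contained together in at most $J$ members of $\A$.
Then $\{A\cap g:A\in\A,\ g\in\G\}$ has VC dimension less than $Bk+J(k+1)$.
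\end{lemma}

\begin{proof}
Let $Y$ have $Bk+J(k+1)$ points.
As long as more than $Bk$ points remain, some block contains $k+1$ of them.
We can therefore partition $Y$ into sets $Y_1,\dots,Y_J$, each made of $k+1$ points of one block, and a set $Y_0$ of $Bk$ points.

Let $A_1,\dots,A_{J'}$, with $J'\le J$, be the members of $\A$ that contain $Y_0$.
For $j\le J'$, the family $\{A_j\cap g:g\in\G\}$ does not shatter $Y_j$, since otherwise $Y_j\subseteq A_j$ and $\G$ would shatter $Y_j$.
Choose $Z_j\subseteq Y_j$ that is not a trace of this family on $Y_j$.

Suppose that $A\cap g\cap Y=Y_0\cup Z_1\cup\dots\cup Z_{J'}$.
Then $A\supseteq Y_0$, so $A=A_j$ for some $j\le J'$.
This gives $A_j\cap g\cap Y_j=Z_j$, a contradiction.
Hence $Y$ is not shattered.
\end{proof}

To follow the effect of this operation on the risks, we first keep the ratio $m/d$ fixed.

\begin{definition}[Attainable triple]
A triple $(\alpha,r,\epsilon)\in(0,\infty)\times[0,1]^2$ is \emph{attainable} if there are problems $(\Hc_i,\D_i)$ on finite spaces, and integers $d_i$ and $m_i$, such that $\Hc_i$ has VC dimension at most $d_i$, $d_i\to\infty$, $m_i/d_i\to\alpha$, and the \emph{defect}
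\[
\E_{S\sim\D_i^{m_i}}\ \min_{h\in\Hc_i}\big(|R_S(h)-r|+|R_{\D_i}(h)-\epsilon|\big)
\]
tends to $0$.
\end{definition}

A class with one member shows that every $(\alpha,r,r)$ is attainable.
Complementing all members of a class preserves its dimension, so
\begin{equation}\label{eq:compl}
(\alpha,r,\epsilon)\text{ is attainable}\iff(\alpha,1-r,1-\epsilon)\text{ is attainable}.
\end{equation}

\begin{lemma}[Intersection step]\label{lem:step}
Let $v,w\in(0,1)$ and $\alpha>0$ satisfy
\begin{equation}\label{eq:budget}
\alpha\,\kl(v\|w)<\ln(1/w).
\end{equation}
If $(\alpha v,r,\epsilon)$ is attainable, then so is $(\alpha,vr,w\epsilon)$.
\end{lemma}

\begin{proof}
Take a term of a sequence attaining $(\alpha v,r,\epsilon)$.
It is a class $\G_0$ on a finite space $(\X_0,\D_0)$, with dimension bound $k$, sample size $n$ and defect $\Delta$.
If the term is far enough in the sequence, then by \eqref{eq:budget} there is $\rho$ with
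\begin{equation}\label{eq:rho}
(n/v)\,\kl(v\|w)<\rho<k\ln(1/w).
\end{equation}
We keep these objects fixed, and let an integer $B$ tend to infinity.

\emph{The class.}
Let $\X=[B]\times\X_0\times[B^2]$, and let $\D$ be the product of $\D_0$ with the two uniform distributions.
The first coordinate divides $\X$ into $B$ blocks.
Let $\G$ consist of the sets $\{(b,x,l):x\in g_b\}$ for $g_1,\dots,g_B\in\G_0$.
It shatters no $k+1$ points of a block.
Let $\A$ consist of $T=\lceil e^{\rho B}\rceil$ independent random subsets of $\X$, each containing each point independently with probability $w$.
Put
\[
\Hc=\{A\cap g:A\in\A,\ g\in\G\},\qquad J=\lceil\sqrt B\,\rceil,\qquad m=\lceil Bn/v\rceil .
\]

\emph{Its dimension.}
By \eqref{eq:rho}, the probability that some $Bk$ points lie together in at least $J$ of the random sets is at most
\[
|\X|^{Bk}\big(Tw^{Bk}\big)^J=\exp\big(O(B\ln B)-\Omega(B^{3/2})\big)\to0 .
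\]
Outside this event, Lemma~\ref{lem:free} bounds the dimension of $\Hc$ by $d=Bk+J(k+1)$.
Note that $m/d\to n/(vk)$.

\emph{True risks.}
By Hoeffding's inequality, except with probability $2TB|\X_0|e^{-2B^{3/2}}\to0$, each $A\in\A$ contains a fraction within $B^{-1/4}$ of $w$ of each fiber $\{(b,x)\}\times[B^2]$.
In that case, for all $A$ and $g$,
\begin{equation}\label{eq:true}
|R_\D(A\cap g)-w\epsilon|\le\frac1B\sum_{b}|R_{\D_0}(g_b)-\epsilon|+B^{-1/4}.
\end{equation}

\emph{Choosing $A$.}
Each point of $\X$ has mass at most $B^{-3}$, so the $m$ examples are distinct with probability $1-O(1/B)$.
Generate $S$ and $\A$ as follows.
Draw $S$ and, independently, a $T\times m$ array of independent Bernoulli$(w)$ variables.
If the examples are distinct, let the array specify which examples belong to which sets.
Decide all remaining memberships with fresh coins.
This gives the correct joint law.

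By the usual lower bound on binomial probabilities, a row of the array has exactly $Bn$ ones with probability at least
\[
\frac{e^{-m\,\kl(Bn/m\,\|\,w)}}{m+1}=\exp\big(-B(n/v)\,\kl(v\|w)-o(B)\big).
\]
By \eqref{eq:rho}, such a row exists with probability tending to $1$.
Let $A$ be the set corresponding to the first such row, and say that the $Bn$ examples marked by this row are \emph{selected}.
The array is independent of $S$, so given the array the selected examples are i.i.d.\ with law $\D$.
When the examples are distinct, the selected ones are exactly those in $A$.

\emph{Choosing $g$.}
Let $n_b$ be the number of selected examples in block $b$.
It is binomial with mean $n$, so $\E|n_b-n|\le\sqrt n$.
List the $\X_0$-coordinates of these examples, and either truncate the list or extend it with fresh draws, to obtain a sample $S_b\sim\D_0^n$.
Let $g_b\in\G_0$ achieve the minimum in the definition of the defect for $S_b$.
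These choices define $g\in\G$.
The number of selected examples of block $b$ that lie in $g$ differs from $nR_{S_b}(g_b)$ by at most $|n_b-n|$.
Since $Bn/m\to v$, we obtain, when the examples are distinct,
\begin{equation}\label{eq:emp}
|R_S(A\cap g)-vr|\le\frac1B\sum_b\Big(|R_{S_b}(g_b)-r|+\frac{|n_b-n|}{n}\Big)+o(1).
\end{equation}

Add \eqref{eq:true} and \eqref{eq:emp} and take expectations.
The exceptional events contribute $o(1)$, because the minimum in the defect is at most $2$.
The defect of $\Hc$ with respect to $(vr,w\epsilon)$, averaged over $\A$, is therefore at most $\Delta+n^{-1/2}+o(1)$.
The dimension bound holds with probability tending to $1$, so some realization of $\A$ satisfies it and has defect at most $\Delta+n^{-1/2}+o(1)$.

Finally, move along the original sequence, taking $B$ large enough for each term.
Then $\Delta+n^{-1/2}\to0$ and $n/(vk)\to\alpha$, which proves the lemma.
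\end{proof}

\subsection{The Choice of Densities}

We now alternate Lemma~\ref{lem:step} with \eqref{eq:compl} for large $\alpha$.
A small density $w$ allows many random sets, but it shrinks the gain obtained in the earlier steps.
The function $\gamma$ comes from balancing these two effects.

For $r\in(0,1)$, call $c\ge0$ \emph{feasible at $r$} if, for each sign $s\in\{-1,1\}$, there are attainable triples $(\alpha_i,r_i,\epsilon_i)$ with
\[
\alpha_i\to\infty,\qquad r_i\to r,\qquad \sqrt{\alpha_i}\,(\epsilon_i-r_i)\to sc .
\]
The value $0$ is feasible.
Let $c(r)\in[0,\infty]$ be the supremum of the feasible values.
By \eqref{eq:compl}, $c(1-r)=c(r)$.

\begin{lemma}\label{lem:rec}
For every $r\in(0,1)$, we have $c(r)\ge\gamma(r)$.
\end{lemma}

\begin{proof}
We first show that, for $0<r<p<1$,
\begin{equation}\label{eq:rec}
c(r)\ge\sqrt{r/p}\;c(p)+\sqrt{2r(p-r)\ln(p/r)} .
\end{equation}
Let $c$ be feasible at $p$, with triples $(\alpha_i',r_i',\epsilon_i')$ for the sign $s$.
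Put $w=r/p$, take $0<b<\sqrt{2w(1-w)\ln(1/w)}$, and set
\[
v_i=w-sb\sqrt{w/\alpha_i'},\qquad \alpha_i=\alpha_i'/v_i .
\]
Then $\sqrt{\alpha_i}(w-v_i)\to sb$, and hence $\alpha_i\kl(v_i\|w)\to b^2/(2w(1-w))<\ln(1/w)$.
By Lemma~\ref{lem:step}, the triple $(\alpha_i,v_ir_i',w\epsilon_i')$ is attainable for large $i$.
Moreover $v_ir_i'\to r$, and
\[
\sqrt{\alpha_i}\,(w\epsilon_i'-v_ir_i')
=w\sqrt{\alpha_i}\,(\epsilon_i'-r_i')+r_i'\sqrt{\alpha_i}\,(w-v_i)
\to s\big(\sqrt w\,c+pb\big).
\]
Taking the supremum over $b$ and $c$ gives \eqref{eq:rec}.

\emph{Risks near $1/2$.}
For $r<1/2$, apply \eqref{eq:rec} with $p=1-r$ and use $c(1-r)=c(r)$.
Whether or not $c(r)$ is finite, this gives
\[
c(r)\ge\frac{\sqrt{2r(1-2r)\ln\frac{1-r}{r}}}{1-\sqrt{r/(1-r)}} .
\]
For $r=1/2-x$ with $x\downarrow0$, the numerator is asymptotic to $2\sqrt2\,x$ and the denominator to $2x$.
Thus
\begin{equation}\label{eq:half}
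\liminf_{r\uparrow1/2}c(r)\ge\sqrt2 .
\end{equation}
Taking $r=1/2$ and $p\downarrow1/2$ in \eqref{eq:rec} now gives $c(1/2)\ge\sqrt2=\gamma(1/2)$.

\emph{Other risks.}
By symmetry, let $r<1/2$.
The inequality $-\ln(2r)>1-2r$ shows that $(1+\ln z)/z$ exceeds $4r(1-r)$ at $z=1/(2r)$.
Hence $rz(r)>1/2$.
The continuous function $p\mapsto pz(p)$ equals $1/2$ at $p=1/2$, and equals $(1-r)z(r)>rz(r)$ at $p=1-r$.
So there is $p\in(1/2,1-r)$ with $pz(p)=rz(r)$.
By Definition~\ref{def:gamma}, this $p$ satisfies
\[
\ln(p/r)=\ln z(r)-\ln z(p)=4r(1-r)z(r)-4p(1-p)z(p)=4rz(r)(p-r).
\]
The last term of \eqref{eq:rec} therefore equals $\ln(p/r)/\sqrt{2z(r)}$.
Multiplying \eqref{eq:rec} by $\sqrt{2z(r)}$, we get
\[
U(r)\ge U(p)=U(1-p),\qquad\text{where}\quad U(r)=\sqrt{2z(r)}\,c(r)-\ln z(r).
\]

Since $r<1-p<1/2$, we can iterate.
This yields $r=r_0<r_1<\dots<1/2$ with $U(r_j)\ge U(r_{j+1})$ and $(1-r_{j+1})z(r_{j+1})=r_jz(r_j)$.
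The last identity forces $r_j\to1/2$.
By \eqref{eq:half}, $U(r)\ge\liminf_jU(r_j)\ge2$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\gamma=\gamma(r)$, and let $0<\theta<\min\{r,1-r\}$ be small.
By Lemma~\ref{lem:rec}, there is an attainable triple $(\alpha,r_0,\epsilon_0)$ with
\[
\sqrt\alpha\,(\epsilon_0-r_0)>\gamma-\theta,\qquad|\epsilon_0-r|<\theta^2,\qquad \alpha>1,\qquad C\alpha^{-1/7}<\theta .
\]
In a sequence attaining it, delete every classifier whose true risk is not within $\theta^2$ of $r$.
The minimizer in the defect survives with probability tending to $1$, so the remaining classes satisfy $\liminf_i\dev_{m_i}/\sqrt{d_i}>\gamma-\theta$.
Lemma~\ref{lem:gauss} then provides one finite problem $\G$, with a dimension bound $k$, whose risks are all within $\theta^2$ of $r$ and which satisfies
\[
\omega(\G)\ge(\gamma-3\theta)\sqrt k .
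\]

Given $d$ and $m$, let $B=\lfloor(d-1)/k\rfloor$ and $\epsilon=r+(\gamma-\eta)\sqrt{d/m}$.
Form the disjoint union of $B$ copies of the space of $\G$, each scaled to mass $(1-\theta)/B$, and of the interval $[0,\theta]$ with Lebesgue measure.
Choose one member of $\G$ in each copy.
The mass $a$ of their union satisfies
\[
a\le(1-\theta)(r+\theta^2)<r<(1-\theta)(r-\theta^2)+\theta\le a+\theta .
\]
So for large $m/d$, we can add an initial segment of the interval that brings the mass to exactly $\epsilon$.
Let $\Hc$ be the class of the sets obtained in this way.
A shattered set has at most $k$ points in each copy and at most one in the interval, so $\Hc$ has dimension at most $Bk+1\le d$.

To bound the width from below, maximize $W$ separately in each copy.
The added segment contributes zero on average, because $W$ on the interval is independent of these choices.
Hence
\[
\omega(\Hc)\ge B\sqrt{(1-\theta)/B}\;\omega(\G)\ge(\gamma-3\theta)\sqrt{(1-\theta)Bk}.
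\]
If $\theta$ is small and then $N_0$ is large, Lemma~\ref{lem:gauss} gives $\dev_m(\Hc)\ge(\gamma-\eta/2)\sqrt d$.
By McDiarmid's inequality, with probability at least $1-e^{-\eta^2d/2}$, some $h\in\Hc$ has $R_\D(h)-R_S(h)\ge(\gamma-\eta)\sqrt{d/m}$.
Since $R_\D(h)=\epsilon$, this means that $R_S(h)\le r$.
\end{proof}

\subsection{The Tightness of Theorem~\ref{thm:main}}

We now show that no other class can do much worse.
Define
\[
K=\sqrt{\frac{2}{\ln2}}\,\ln(1+\sqrt2)=1.4971\ldots,
\qquad
\bar\gamma(r)=\gamma(r)+\min\Big\{K-\sqrt2,\ \frac{\ln(1/\ln2)}{\sqrt{8z(r)}}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Every problem of VC dimension at most $d$ has $\omega(\Hc)\le K\sqrt d$.
Moreover, for fixed $r,\delta\in(0,1)$, as $d\to\infty$ and $m/d\to\infty$,
\[
\epsilon^*(r,m,d,\delta)\le r+(\bar\gamma(r)+o(1))\sqrt{d/m},
\qquad\text{and}\qquad\bar\gamma(r)<1.064\,\gamma(r).
\]
\end{theorem}

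The proof starts from the following lemma.
Gaussian widths were related to integrated Bayesian estimation error by Zadik \cite{zadik26}, and explicit and sharp constants are studied in \cite{subg26,immse27}.
We claim no novelty for the lemma, and prove it in Appendix~\ref{app:info} for completeness.

\begin{lemma}\label{lem:info}
Let $V$ be a finite subset of the unit ball of $\R^N$, let $G$ be a standard Gaussian vector, and let $u\in V$ maximize $\langle G,u\rangle$.
Let $Z$ be an independent standard Gaussian vector, and let $I(t)$ be the mutual information between $u$ and $tu+Z$.
Then $\E\langle G,u\rangle\le\int_0^\infty I(t)\,t^{-2}\,dt$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
To bound the width, we may assume by monotone convergence that $\Hc$ is finite.
We may then assume that $\X$ consists of $N$ atoms, with masses $\D_x$.
Apply Lemma~\ref{lem:info} to the vectors $(\sqrt{\D_x}\,h_x)_{x}$, where $h_x$ is the indicator of $x\in h$.
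This gives a random $h\in\Hc$ with $\omega(\Hc)\le\int_0^\infty I(t)t^{-2}dt$.
We bound $I(t)$ in two ways.

First, a Gaussian channel with unit noise carries at most half the variance of its input.
With $\bar r=\E R_\D(h)$, concavity of $p(1-p)$ gives
\begin{equation}\label{eq:I1}
I(t)\le\frac{t^2}2\sum_x\D_x\operatorname{Var}(h_x)\le\frac{t^2}2\,\bar r(1-\bar r).
\end{equation}

Second, we replace the Gaussian observations, one coordinate at a time, by observations that reveal $h_x$ with probability $q_x=\min\{1,t^2\D_x/(8\ln2)\}$ and reveal nothing otherwise.
This is the argument for ``more capable'' channels \cite{km77}.
Condition on the current observations at all other coordinates, and let $p$ be the conditional probability that $h_x=1$.
The Gaussian observation at $x$ adds information at most
\[
\min\{\ent(p),\ t^2\D_x\,p(1-p)/2\}\le q_x\ent(p),
\]
where we used $\ent(p)\ge4\ln2\cdot p(1-p)$ \cite{topsoe01}.
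The new observation adds exactly $q_x\ent(p)$.
By the chain rule, no replacement decreases the total information.

After all the replacements, we observe the trace of $h$ on an independent random set of expected size at most $t^2/(8\ln2)$.
By the Sauer--Shelah lemma, the logarithm of the number of traces on $j$ points is at most $d\varphi(j/d)$, where
\[
\varphi(y)=y\ln2\quad(y\le2),\qquad\varphi(y)=y\ln y-(y-1)\ln(y-1)\quad(y\ge2).
\]
The function $\varphi$ is increasing and concave, so Jensen's inequality gives
\begin{equation}\label{eq:I2}
I(t)\le d\,\varphi\Big(\frac{t^2}{8d\ln2}\Big).
\end{equation}

A change of variables and an integration by parts give
\[
\int_0^\infty\varphi\Big(\frac{t^2}{8\ln2}\Big)\frac{dt}{t^2}
=\frac{2}{\sqrt{8\ln2}}\Big(\sqrt2\ln2+\int_{\sqrt2}^\infty\ln\frac{s^2}{s^2-1}\,ds\Big)=K,
\]
since the last integrand has antiderivative $s\ln\frac{s^2}{s^2-1}-\ln\frac{s+1}{s-1}$.
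With \eqref{eq:I2}, this proves that $\omega(\Hc)\le K\sqrt d$.

To include the risk, let $\psi(y)=y$ for $y\le1$ and $\psi(y)=1+\ln y$ for $y\ge1$.
With $z=z(r)$, we have
\[
\int_0^\infty\psi(t^2/8)\frac{dt}{t^2}=\sqrt2,
\qquad
\int_{\sqrt{8z}}^\infty\psi(t^2/8)\frac{dt}{t^2}=\frac{3+\ln z}{\sqrt{8z}} .
\]
The derivative of $y\mapsto\varphi(y/\ln2)$ is at least $\min\{1,1/y\}=\psi'(y)$.
So $\varphi(y/\ln2)-\psi(y)$ is nondecreasing, from $0$ to its limit $\ln(1/\ln2)$.
At $y=t^2/8$, its integral against $t^{-2}dt$ over $t\ge\sqrt{8z}$ is thus at most $K-\sqrt2$, and also at most $\ln(1/\ln2)/\sqrt{8z}$.
Now suppose that all true risks in $\Hc$ are within $\kappa$ of $r$.
Use \eqref{eq:I1} for $t\le\sqrt{8zd}$ and \eqref{eq:I2} for larger $t$.
Since $4r(1-r)z=1+\ln z$, we find
\begin{equation}\label{eq:band}
\frac{\omega(\Hc)}{\sqrt d}
\le\frac{1+\ln z}{\sqrt{8z}}+\kappa\sqrt{2z}+\frac{3+\ln z}{\sqrt{8z}}+\bar\gamma(r)-\gamma(r)
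=\bar\gamma(r)+\kappa\sqrt{2z}.
\end{equation}

Consider now an arbitrary problem of dimension at most $d$, and put $\kappa=2\sqrt{d/m}$.
By the first claim, Lemma~\ref{lem:gauss} and McDiarmid's inequality, with probability at least $1-\delta/2$ all classifiers satisfy $R_\D-R_S\le\kappa$, once $d$ and $m/d$ are large.
On this event, every $h$ with $R_S(h)\le r<R_\D(h)$ lies in the subclass with true risks in $[r,r+\kappa]$.
Apply \eqref{eq:band}, Lemma~\ref{lem:gauss} and McDiarmid's inequality to this subclass.
With probability at least $1-\delta/2$, all its members satisfy $R_\D-R_S\le(\bar\gamma(r)+o(1))\sqrt{d/m}$, where the $o(1)$ does not depend on the problem.
This proves the bound on $\epsilon^*$.

Finally, $\gamma$ is a decreasing function of $z$.
If $z\le2.45$, then $\gamma>1.308$, and $\bar\gamma/\gamma-1\le0.083/1.308<0.064$.
If $z\ge2.45$, then $\bar\gamma/\gamma-1\le\ln(1/\ln2)/(4+2\ln z)<0.064$.
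\end{proof}

\section{More Results Using Alternating Intersections}\label{sec:more}

The construction has two further uses.
It applies to a learning algorithm as well as to bounds, and it does not require $m/d$ to be large.

\subsection{Empirical Risk Minimization}

\begin{corollary}
As $d\to\infty$ and $m/d\to\infty$, the worst-case expected excess risk of empirical risk minimization over classes of VC dimension at most $d$ lies between $(\sqrt2-o(1))\sqrt{d/m}$ and $(K+o(1))\sqrt{d/m}$.
This holds for every rule for breaking ties.
\end{corollary}

\begin{proof}
Let $\hat h$ minimize the empirical risk.
For each fixed $h$, we have $\E R_S(\hat h)\le R_\D(h)$.
The expected excess risk is therefore at most $\dev_m(\Hc)/\sqrt m$, and the upper bound follows from Lemma~\ref{lem:gauss} and Theorem~\ref{thm:upper}.

For the lower bound, take the class of Theorem~\ref{thm:main} with $r=1/2$ and $\eta$ small.
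Add one classifier $h^*$ with true risk $1/2+\eta\sqrt{d/m}$, obtained by shortening the segment of any member.
This raises the dimension by at most one, which is negligible.
By Hoeffding's inequality, $R_S(h^*)>1/2$ with probability tending to $1$.
So with probability tending to $1$, every empirical risk minimizer differs from $h^*$ and has excess risk $(\sqrt2-2\eta)\sqrt{d/m}$.
\end{proof}

This constant is more than eight times the minimax constant on a shattered set \cite{kp19}.

\subsection{Lower Bounds at a Fixed Ratio}\label{ssec:fixed}

If $(\alpha,r,\epsilon)$ is attainable, then for all $\eta>0$ and $\delta\in(0,1)$ we have
\[
\epsilon^*(r+\eta,m,d,\delta)\ge\epsilon-\eta
\]
along a sequence with $d\to\infty$ and $m/d\to\alpha$.
Any finite chain of applications of Lemma~\ref{lem:step} and \eqref{eq:compl} thus certifies a lower bound.

A convenient starting triple is $(1,0,1)$.
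It is attained with $m=d$ by the complements of sets of at most $d$ points, in a uniform space of size $d^2$.
For a step from ratio $\alpha'=\alpha v$ to ratio $\alpha$, condition \eqref{eq:budget} can be rewritten as
\begin{equation}\label{eq:check}
(\alpha'-1)\ln\frac1w+(\alpha-\alpha')\ln\frac1{1-w}<\alpha\,\ent(\alpha'/\alpha).
\end{equation}
One step from $(1,0,1)$ attains $(40,0,0.112)$, and another attains $(400,0,0.0173)$.

For a positive empirical risk, take three steps through the ratios $1\to5\to9\to40$, with densities $0.464$, $0.309$ and $0.331$, and complement between consecutive steps.
The three instances of \eqref{eq:check} read $2.494<2.502$, $6.176<6.183$ and $21.306<21.327$.
The result is the attainable triple $(40,\,0.1,\,0.276\ldots)$.

\section{Numerical Comparison to Other Bounds}\label{sec:num}

Table~\ref{tab:const} lists the constants of Theorems~\ref{thm:main} and~\ref{thm:upper}.
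It also gives the number $L(r)$ defined by $\gamma(r)^2=2r(1-r)L(r)$.
Our classes overfit as much as $e^{L(r)d}$ classifiers with independent errors would.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Empirical risk $r$ & $0.5$ & $0.25$ & $0.1$ & $0.05$ & $0.01$\\
\midrule
Lower bound $\gamma(r)$ & $1.414$ & $1.295$ & $0.994$ & $0.774$ & $0.403$\\
Upper bound $\bar\gamma(r)$ & $1.497$ & $1.375$ & $1.038$ & $0.802$ & $0.413$\\
$L(r)$ & $4.00$ & $4.47$ & $5.49$ & $6.31$ & $8.19$\\
\bottomrule
\end{tabular}
\caption{Bounds on the optimal coefficient of $\sqrt{d/m}$, rounded.}
\label{tab:const}
\end{table}

We now turn to the HTI bound, evaluated as in \cite{llm21} with the growth function on $M$ points replaced by $(eM/d)^d$.
Let $m=\alpha d$, let the ghost sample have size $\beta d$, and let $d\to\infty$.
By Stirling's formula, the bound converges to the solution $\epsilon>r$ of
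\[
\alpha\,\kl(r\|u)+\beta\,\kl(\epsilon\|u)=1+\ln(\alpha+\beta),
\qquad u=\frac{\alpha r+\beta\epsilon}{\alpha+\beta}.
\]
For large $\alpha$ and the best $\beta$, this gives $\epsilon-r\sim\sqrt{2r(1-r)\ln(\alpha)/\alpha}$.
Asymptotically, then, the most that chaining or any other method can do is to replace $\ln(m/d)$ by $L(r)$, which is never below $4$.

Table~\ref{tab:fixed} makes the comparison at the ratios $40$ and $400$ used in the experiments of \cite{llm21}.
In each row, no valid bound can be lower than the HTI bound by more than a third of its value.
Both columns are limits for large $d$, so the table makes no claim about the particular value $d=50$ used in that paper.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$m/d$ & Empirical risk & Attained true risk (Section~\ref{ssec:fixed}) & HTI bound\\
\midrule
$40$ & $0$ & $0.112$ & $0.163$\\
$40$ & $0.1$ & $0.276$ & $0.368$\\
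$400$ & $0$ & $0.0173$ & $0.0239$\\
\bottomrule
\end{tabular}
\caption{Lower bounds at fixed ratios, and the HTI bound with its ghost sample size tuned numerically.}
\label{tab:fixed}
\end{table}

\section{Conclusion}

Intersecting a product class with a random family costs almost no VC dimension.
By alternating this operation with complementation, we obtained classes that overfit by $(\gamma(r)-o(1))\sqrt{d/m}$ at empirical risk $r$, and we showed that no class asymptotically exceeds this by more than $6.4\%$.
This locates the limit of all improvements of the hypergeometric tail inversion bound that use only the VC dimension.

Two questions remain.
The first is whether $\gamma(r)$ is the exact constant.
We suspect that it is, but our upper bound uses only the entropy of a trace on a typical random set, and we have not been able to exploit more.
The second is how large $d$ must be for such classes to exist, since each of our steps multiplies the dimension by a large factor.

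\appendix

\section{Proof of the Gaussian approximation}\label{app:gauss}

We prove Lemma~\ref{lem:gauss} by discretization and Lindeberg's replacement method with a smoothed maximum, as in \cite{chatterjee05,cck14}.
Below, $C$ denotes universal constants and $\ell=\ln(em/d)$.

Haussler \cite{haussler95} proved that, under any distribution, a subfamily whose members are $\rho$-separated in the distance $\D(h\triangle h')$ has at most $e(d+1)(2e/\rho)^d$ members.
Take $\rho=d/m$ and a maximal such subfamily $\mathcal N$.
Then $\ln|\mathcal N|\le Cd\ell$, and every $h\in\Hc$ is within $\rho$ of $\mathcal N$.

The differences of indicators of two members within distance $\rho$ have envelope $1$, variance at most $\rho$, and uniform $L_2$ covering numbers at most $(C/\varepsilon)^{Cd}$.
For such a class, the expected supremum of the normalized empirical process is at most $C(\sqrt{d\rho\ell}+d\ell/\sqrt m)$ \cite[Corollary~5.1]{cck14}.
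Dudley's entropy integral gives the bound $C\sqrt{d\rho\ell}$ for $W$.
Replacing $\Hc$ by $\mathcal N$ therefore changes $\dev_m$ and $\omega$ by at most $Cd\ell/\sqrt m$.

On $\mathcal N$, the vector $\sqrt m(R_\D(h)-R_S(h))_h$ is a sum of $m$ independent centered vectors.
We replace them, one at a time, by independent Gaussian vectors with the same covariance.
Let $\lambda=m^{1/6}d^{1/3}\le\sqrt m$ and $F(a)=\lambda^{-1}\ln\sum_he^{\lambda a_h}$, so that $0\le F(a)-\max_ha_h\le\lambda^{-1}\ln|\mathcal N|$.

Let $\xi$ be one summand, of either kind, and let $a$ be the sum of the others.
Let $\pi$ be the probability vector proportional to $e^{\lambda a_h}$, and put $\bar\xi=\sum_h\pi_h\xi_h$.
The third derivative of $\theta\mapsto F(a+\theta\xi)$ is $\lambda^2$ times the third central moment of $\xi$ under weights proportional to $\pi_he^{\lambda\theta\xi_h}$.
By Jensen's inequality, these weights sum to at least $e^{\lambda\theta\bar\xi}$.
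The absolute value of the derivative is thus at most
\[
8\lambda^2\sum_h\pi_h|\xi_h|^3e^{\lambda\theta(\xi_h-\bar\xi)} .
\]
Given $a$, the variables $\xi_h$ and $\xi_h-\bar\xi$ are either bounded by $2/\sqrt m$, or centered Gaussian with standard deviation at most $2/\sqrt m$.
For $\theta\in[0,1]$, the display therefore has expectation at most $C\lambda^2m^{-3/2}$.
The first two moments match, so by Taylor's formula the $m$ replacements change $\E F$ by at most $C\lambda^2/\sqrt m$.

The resulting Gaussian vector has the law of $(W(h)-\D(h)W(\X))_h$.
Its expected maximum is within $\E|W(\X)|\le1$ of $\omega(\mathcal N)$.
The total error is at most
\[
1+C\Big(\frac{d\ell}{\sqrt m}+\frac{d\ell}{\lambda}+\frac{\lambda^2}{\sqrt m}\Big)
\le1+C\sqrt d\,(d/m)^{1/6}\ell\le1+C\sqrt d\,(d/m)^{1/7}.
\]
This proves the lemma. \qed

\section{Proof of the information bound on the width}\label{app:info}

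We prove Lemma~\ref{lem:info}.
We use Brenier's theorem \cite{brenier91} in its smooth form \cite{cf19}: between two smooth positive densities on $\R^N$ with finite second moments, the coupling that maximizes the expected inner product is given by a smooth diffeomorphism, which is the gradient of a convex function.

For $t>0$, let $M(t)$ be the maximum of $\E\langle G',tu+Z\rangle$ over all couplings of a standard Gaussian vector $G'$ with the pair $(u,Z)$.
As a supremum of affine functions with bounded slopes, $M$ is convex and Lipschitz.
The choice $G'=G$ gives $M(t)\ge t\,\E\langle G,u\rangle$.
On the other hand, $\E\langle Z,u\rangle=0$ and $\|u\|\le1$, so every coupling satisfies
\[
\E\langle G',tu+Z\rangle-N=\E\big[t\langle G'-Z,u\rangle-\tfrac12\|G'-Z\|^2\big]\le t^2/2 .
\]
Hence $f(t)=(M(t)-N)/t$ satisfies
\[
\limsup_{t\to0}f(t)\le0,\qquad\liminf_{t\to\infty}f(t)\ge\E\langle G,u\rangle .
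\]
It suffices to show that $f'(t)\le I(t)/t^2$ wherever $M$ is differentiable.

Fix such a $t$, let $Y=tu+Z$, and let $G'=\Theta(Y)$ be the optimal coupling.
The affine function associated with this coupling is tangent to $M$ at $t$, so $M(t)-tM'(t)=\E\langle\Theta(Y),Z\rangle$.
The Jacobian $D\Theta$ is symmetric and positive definite.
Gaussian integration by parts, followed by $y\ge1+\ln y$ for each eigenvalue, gives
\[
\E\langle\Theta(Y),Z\rangle=\E\operatorname{tr}D\Theta(Y)\ge N+\E\ln\det D\Theta(Y).
\]
The integration by parts is justified by a cutoff, since $\Theta(Y)$ is square integrable and the trace is nonnegative.

By the change of variables formula, $\E\ln\det D\Theta(Y)$ is the differential entropy of $G'$ minus that of $Y$.
Since $G'$ has the same law as $Z$, this difference equals $-I(t)$.
Therefore $t^2f'(t)=N-M(t)+tM'(t)\le I(t)$. \qed

\end{document}
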